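# Federated Ensemble Distillation Within a Factor 1+ε of the Best Model, with Optimal Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated ensemble distillation trains a server model on pseudo-labels formed from weighted client predictions. Jang, Park and Lee (2025) proved that the weights supplied by optimal GAN discriminators make the ensemble at least as good as the best single model, whose loss is $L^*$. The distilled model, however, can have loss arbitrarily close to $3L^*$. We close this gap for arbitrarily heterogeneous clients, and we allow discriminators with any finite Kullback–Leibler error $\Delta$. For the 0–1 and squared losses, one round of extra communication brings the distilled model to loss $(1+\varepsilon)L^*$. Summed over all clients, the extra upload is the size of $O((1+\Delta/L^*)/\varepsilon^2)$ models, plus five bits per client. We prove a matching lower bound against protocols with any number of rounds. We also give a deterministic version that needs no capacity assumption on the model class, and a finite-sample bound that is tight up to a logarithmic term in the number of clients.

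## 1. Introduction

Federated learning (FL) builds one model from data that remain on many clients (McMahan et al., 2017). Its central difficulty is heterogeneity: a model that is best for one client can be poor for the population.

Federated ensemble distillation responds by combining predictions. The server labels unlabeled inputs with a weighted ensemble of client models and fits its own model to those labels. The weights have been chosen uniformly (Lin et al., 2020), by logit variance (Cho et al., 2022), and by discriminator output (Wang et al., 2023). The FedGO method of Jang et al. (2025) uses discriminator odds, and its main theorem states that the resulting ensemble is no worse than any single model. That theorem needs optimal discriminators, and it concerns the ensemble. The accompanying bound for the server model contains a distillation loss and a distribution discrepancy, neither of which need vanish with more data.

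In this paper, we carry the optimality guarantee over to the server model and determine how much communication this takes. Our contributions are as follows.

- **A corrected ensemble.** Each client adds at most $2(T-1)$ models to its upload. With optimal discriminators, the distilled model then has loss at most $(1+2/\sqrt T)^2L^*$, for every model class. The case $T=1$ is the FedGO ensemble. A discriminator error $\Delta$ enters the bound only through $\Delta/T$ (Theorem 3.2).
- **An overhead shared among clients.** If a model takes $d$ bits, the same rate is achieved with $O(Td+K)$ extra bits in total over $K$ clients (Theorem 3.4).
- **Optimality.** No interactive protocol improves the dependence on $T$, on the loss level or on the discriminator error by more than a constant factor (Theorem 3.5). Appendix D treats finite client datasets.

## 2. System Model and Related Work

**Federated Learning.** Client $k\in\{1,\dots,K\}$ has a weight $\pi_k>0$, with $\sum_k\pi_k=1$, and a distribution $P_k$ of labeled examples $(x,y)$. Inputs lie in a Polish space $\mathcal X$. We write $p_k$ for the input marginal of $P_k$ and put $p=\sum_k\pi_kp_k$. For a model class $\mathcal H$ and a loss $l$, let

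$$\mathcal L_k(h)=\mathbf E_{P_k}[l(h(x),y)],\qquad \mathcal L(h)=\sum_k\pi_k\mathcal L_k(h),\qquad L^*=\inf_{h\in\mathcal H}\mathcal L(h).$$

The server must output some $\hat h\in\mathcal H$. Client $k$ holds a local model $h_k\in\mathcal H$, and we put $\bar L=\sum_k\pi_k\mathcal L_k(h_k)$. If each $h_k$ minimizes $\mathcal L_k$, we call these models *local minimizers*, and then $\bar L\le L^*$. As in the main theorem of Jang et al. (2025), clients have access to their distributions in Section 3. Appendix D removes this assumption.

**Definition 2.1.** A loss is *Euclidean* if $l(a,b)=\|\varphi(a)-\varphi(b)\|^2\le1$ for a measurable map $\varphi$ into a Euclidean space. We write $\mathcal C$ for the closed convex hull of the range of $\varphi$. Its diameter is at most 1.

Examples are the squared loss on $[0,1]$, half the Brier score, and the 0–1 loss with any finite number of classes, where $\varphi(a)=e_a/\sqrt2$. The distillation bound of Jang et al. uses the $\ell_1$ loss with binary predictions and labels $y(x)\in[0,1]$. This is the 0–1 loss against a Bernoulli label, so it is covered. Appendix E handles all bounded losses with finitely many labels, including bounded cross-entropy.

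**Federated Ensemble Distillation.** For a convex loss and a common labeling function, Jang et al. (2025, Theorem 3.4) show that local minimizers combined with the weights $w_k^*=\pi_kp_k/p$ have loss at most $L^*$. Their Theorem 3.6 recovers $w_k^*$ from optimal discriminators. Their Corollary 3.3 bounds the loss of a model distilled on a server distribution $p_s$.

The weights $w_k^*$ originate in multiple-source adaptation (Mansour et al., 2008). Hoffman et al. (2018) and Cortes et al. (2021) allow estimated weights, at the price of Rényi-divergence factors in the loss of the ensemble. Dubey and Huo (2026) give bandwidth-dependent rates for logit distillation and observe that a bias remains in their scheme when clients differ. Table 1 compares our bounds with those for FedGO.

*Table 1. Guarantees from local minimizers. The last row assumes $L^*\le L_0$ and $\Delta\le\Delta_0$, with $\rho=\min\{1,(L_0+\Delta_0)/T\}$.*

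| Result | Model | Discriminators | Extra upload | Loss |
|---|---|---|---|---|
| FedGO, Theorems 3.4 and 3.6 | ensemble | optimal | none | at most $L^*$ |
| FedGO, Corollary 3.3 | distilled | optimal | none | at most $L^*$ + distillation loss + discrepancy |
| **This paper, Theorem 3.2** | distilled | any | $2(T-1)$ models per client | at most $\big(\sqrt{L^*}+2(\sqrt{L^*}+\sqrt\Delta)/\sqrt T\big)^2$ |
| **This paper, Theorem 3.5** | distilled | any | $Td$ bits in total | $L^*+\Theta(\sqrt{L_0\rho}+\rho)$ in the worst case |

**Generative Adversarial Network.** All parties share a generator with distribution $p_g$. Client $k$ has a discriminator $D_k:\mathcal X\to[0,1)$, whose odds $D_k/(1-D_k)$ have a positive finite mean under $p_g$. Let $\Phi_k$ be the odds divided by this mean, so that $q_k=\Phi_kp_g$ is a distribution. The *discriminator error*, in nats, is

$$\Delta_k=\mathrm{KL}(p_k\|q_k),\qquad \Delta=\sum_k\pi_k\Delta_k.$$

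We assume $\Delta<\infty$. An optimal discriminator has odds $p_k/p_g$ (Goodfellow et al., 2014, Proposition 1), and hence $\Delta_k=0$.

**Communication Complexity.** FedGO already uploads $h_k$ and $D_k$, so we give these to the server for free. The *overhead* of a protocol is the total number of further bits that the clients send. Protocols may use shared randomness. Our lower bounds allow any number of rounds, let every party see every message, and do not charge the server's messages.

Earlier protocols for distributed agnostic learning use no generator and transmit raw examples. They achieve a constant multiple of the optimum (Balcan et al., 2012; Chen et al., 2016) or an additive error $\varepsilon$, for which $\tilde\Omega(1/\varepsilon)$ examples can be necessary (Kane et al., 2019).

We use two known results. The first extends the channel simulation theorem of Harsha et al. (2010). Isik et al. (2024) apply this kind of coding to model updates in FL.

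**Theorem 2.2** (Li and El Gamal, 2018, proof of Theorem 1). *Let $P,Q$ be distributions on a Polish space with $\mathrm{KL}(P\|Q)<\infty$, and let $V_1,V_2,\dots$ be i.i.d. from $Q$. Using additional randomness, one can choose an index $J$ such that $V_J\sim P$ and $\mathbf E\log_2J\le \mathrm{KL}(P\|Q)/\ln2+2$.*

**Theorem 2.3** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). *There is $c_0>0$ such that every public-coin two-party protocol that decides whether two subsets of an $N$-element set intersect, with error at most $1/3$ on every input, uses at least $c_0N$ bits.*

## 3. Proposed Method

Section 3.1 states the guarantees and the lower bound. Section 3.2 describes the two algorithms that achieve them. Full proofs are in the appendices.

### 3.1. Theoretical Results

#### 3.1.1. Ensemble Distillation with a Corrected Ensemble

We first check that no choice of weights can close the gap. The example is the two-candidate instance from metric voting (Anshelevich et al., 2015).

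**Proposition 3.1.** *For the 0–1 loss, every even $K$ and every $\eta>0$, there are two instances with the same class, marginals and unique local minimizers such that each $h\in\mathcal H$ has $\mathcal L(h)\ge(3-\eta)L^*$ on one of them.*

*Proof.* Let $\mathcal H$ consist of the constants 0 and 1, and take equal weights. Half of the clients are uniform on $[0,1]$ and half on $[2,3]$. In the first instance, $y=0$ on $[0,1]$ and $y=1$ on a fraction $\frac12+t$ of $[2,3]$. In the second, $y=1$ on $[2,3]$ and $y=0$ on a fraction $\frac12+t$ of $[0,1]$. The two groups have local minimizers 0 and 1 in both instances. The two constants have losses $(1+2t)/4$ and $(3-2t)/4$, in opposite orders. Let $t\downarrow0$. ∎

The server therefore needs information about the losses of other models. A few models per client supply it for all of $\mathcal H$ at once.

**Theorem 3.2.** *Let $l$ be Euclidean, let $\mathcal H$ be any class, and let $T\ge1$ be an integer. Without interaction, client $k$ can construct a teacher $f_k:\mathcal X\to\mathcal C$ and corrected odds $\Psi_k$. They are specified by $h_k$, $D_k$, and at most $2(T-1)$ further models from $\mathcal H$ with one real coefficient each. Put*

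$$\Psi=\sum_k\pi_k\Psi_k,\qquad w_k=\frac{\pi_k\Psi_k}{\Psi},\qquad f=\sum_kw_kf_k .$$

*Every minimizer $\hat h\in\mathcal H$ of the distillation loss*

$$\mathbf E_{p_g}\big[\Psi(x)\,\|\varphi(h(x))-f(x)\|^2\big]\tag{1}$$

*satisfies*

$$\sqrt{\mathcal L(\hat h)}\le\sqrt{L^*}+\frac{2(\sqrt{\bar L}+\sqrt\Delta)}{\sqrt T}.\tag{2}$$

*If $\Delta=0$, then $w_k=w_k^*$. If the clients also share a labeling function $y(x)$, then $\mathbf E_p\|f(x)-\varphi(y(x))\|^2\le\bar L$.*

The proof is in Appendix A. In outline, the client repeatedly looks for a model whose loss is misrepresented by its current teacher or odds. Each such model lowers a potential by more than a fraction $1/T$ of its starting value. The potential starts at $\mathcal L_k(h_k)$ for the teacher and at $\Delta_k$ for the odds.

For the squared loss, the last sentence of the theorem shows that the ensemble stays optimal in the sense of Jang et al. For the 0–1 loss, (1) equals, up to a constant, the weighted error against the soft label $\sqrt2f$. With $T=1$ and $\Delta=0$, this is their distillation loss for $p_s=p$.

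The bound (2) involves no discrepancy term and does not depend on the size of $\mathcal H$ or the number of classes. The next lemma, also proved in Appendix A, controls $\Delta$.

**Lemma 3.3.**

1. *If every $D_k\equiv\frac12$, then $\Delta\le\ln K+\mathrm{KL}(p\|p_g)$.*
2. *If the odds of $D_k$ and the ratio $p_k/p_g$ are at most $M$, then $\Delta_k$ is at most $1+M$ times the excess of the GAN loss $-\mathbf E_{p_k}\ln D_k-\mathbf E_{p_g}\ln(1-D_k)$ over its minimum.*

Thus the distilled model approaches the optimum even with untrained discriminators. Training them reduces the value of $T$ that is needed.

#### 3.1.2. Sharing the Overhead Among Clients

Theorem 3.2 charges every client for up to $2(T-1)$ models. When models have finite descriptions, the clients can split this cost.

**Theorem 3.4.** *Let $l$ be Euclidean and $\mathcal H$ finite. For each integer $m\ge1$ there is a one-round protocol with expected overhead at most $3m(\bar L+\Delta)+5K$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

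$$\sqrt{\mathcal L(\hat h)}\le\sqrt{L^*}+6\sqrt{\frac{\ln(|\mathcal H|/\delta)}{m}}.$$

The proof is in Appendix B. Candidate distillation batches are generated from $D_k$ and $h_k$, with Gaussian noise added to the pseudo-labels, and the client sends the index of one batch. The noise makes the cost of correcting a pseudo-label proportional to its loss. Exact labels would cost an additional factor logarithmic in $1/\bar L$ and in the number of classes.

For example, suppose $|\mathcal H|\le2^d$ with $d\ge1$, the discriminators are optimal, and the $h_k$ are local minimizers with $\bar L>0$. For $T\ge1$, take $m=\lceil Td/\bar L\rceil$. The expected overhead is at most $6Td+5K$, and with probability at least $0.9$,

$$\mathcal L(\hat h)\le(1+11/\sqrt T)^2L^* .$$

For $T=\sqrt K$, the average client adds at most $6d/\sqrt K+5$ bits and the ratio is $1+O(K^{-1/4})$. The ratio in Proposition 3.1 stays at 3 as $K$ grows.

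#### 3.1.3. Optimality of the Overhead

**Theorem 3.5.** *There are universal constants $c,C,d_0>0$ for which the following holds. Let $d\ge d_0$, $1\le T\le2^{d/8}$, $L_0\in[0,\frac12]$ and $\Delta_0\ge0$. Put*

$$\rho=\min\Big\{1,\frac{L_0+\Delta_0}{T}\Big\},\qquad R=\sqrt{L_0\rho}+\rho .$$

*Call an instance $(P_k,h_k,D_k)_k$ admissible if the $h_k$ are local minimizers, $L^*\le L_0$ and $\Delta\le\Delta_0$.*

*(a) Suppose $Td\ge100K$. For every Euclidean loss, every generator and every class with $|\mathcal H|\le2^d$, a one-round protocol with overhead at most $Td$ achieves $\mathcal L(\hat h)\le L^*+CR$ with probability at least $4/5$ on every admissible instance.*

*(b) Suppose $K$ is even, the weights are equal and the loss is the binary 0–1 loss. There are a generator and a class with $|\mathcal H|\le2^d$ such that every interactive protocol with overhead at most $Td$ has $\mathcal L(\hat h)\ge L^*+cR$ with probability greater than $1/3$ on some admissible instance. In that instance the clients share a deterministic labeling function.*

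Within this range of $T$, and for small $\varepsilon$, the overhead needed for excess loss $\varepsilon L_0$ is therefore

$$\Theta\Big(\frac{1+\Delta_0/L_0}{\varepsilon^2}\Big)\ \text{model sizes}.$$

Additional rounds cannot reduce it. Part (a) follows from Theorem 3.4. For part (b), we hide a disjointness problem on $\Theta(Td)$ elements in $\Theta(T)$ weak correlations, so that any nearly optimal model names an intersection. The details are in Appendix C.

### 3.2. Proposed Algorithms

Both algorithms start once the server has the local models and discriminators.

**Algorithm 1 (ensemble correction).** Client $k$ performs steps 1–3. In step 1, norms and inner products are those of $L^2(P_k)$.

1. Set $f_k=\varphi\circ h_k$. Write $r=\varphi(y)-f_k(x)$ and $u_h=\varphi\circ h-f_k$. While some $h\in\mathcal H$ has $|\langle r,u_h\rangle|>\|u_h\|\sqrt{\mathcal L_k(h_k)/T}$, put $\lambda=\langle r,u_h\rangle/\|u_h\|^2$ and replace $f_k$ by the pointwise projection of $f_k+\lambda u_h$ onto $\mathcal C$.
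2. Set $\Psi_k=\Phi_k$ and $a_h(x)=\|\varphi(h(x))-f_k(x)\|^2$. While some $h\in\mathcal H$ and $\lambda\in\mathbb R$ have $\lambda\mathbf E_{p_k}[a_h]-(e^\lambda-1)\mathbf E_{p_g}[\Psi_ka_h]>\Delta_k/T$, multiply $\Psi_k$ by $e^{\lambda a_h}$ and rescale it to mean 1 under $p_g$.
3. Upload the pairs $(h,\lambda)$ used in each loop.
4. The server replays the updates and minimizes (1).

**Algorithm 2 (batch selection).** Let $Z$ be an independent standard Gaussian vector. Let $Q_k$ be the law of $(x,\varphi(h_k(x))+Z)$ for $x\sim q_k$. Let $\tilde P_k$ be the law of $(x,\varphi(y)+Z)$ for $(x,y)\sim P_k$.

1. Shared randomness draws $(m_1,\dots,m_K)\sim\mathrm{Multinomial}(m,\pi)$. It also defines, for each $k$, an independent i.i.d. sequence of batches from $Q_k^{\otimes m_k}$.
2. Client $k$ applies Theorem 2.2 with target $\tilde P_k^{\otimes m_k}$. It sends the index $J_k$ in the Elias gamma code, which takes at most $2\log_2J_k+1$ bits.
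3. The server pools the selected batches into $(x_i,z_i)_{i\le m}$ and minimizes $\sum_i\|\varphi(h(x_i))-z_i\|^2$ over $\mathcal H$.

The uploads of Algorithm 1 do not depend on $\pi$. The same messages therefore give (2) for every reweighting and every subset of the clients.

## 4. Conclusion

We extended the optimality of discriminator-weighted ensembles to the distilled server model, up to a factor $1+\varepsilon$ and without optimal discriminators. The communication required is governed by the sum of the loss level and the discriminator error, and one round achieves the optimal order. Appendix F discusses the limits of these results.

## A. Proofs of Theorem 3.2 and Lemma 3.3

Step 1 of Algorithm 1 uses the potential argument behind weak regularity and multiaccuracy (Frieze and Kannan, 1999; Trevisan et al., 2009; Hébert-Johnson et al., 2018). Step 2 uses the entropy potential of Dudík et al. (2007) and Hardt et al. (2012). The link between such indistinguishability and loss minimization is developed by Gopalan et al. (2023) and Casacuberta et al. (2026). We need these arguments with relative error, which we obtain by comparing square roots of losses.

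We first prove two lemmas. Throughout, we use that $t\mapsto\sqrt{t^2+c}$ is 1-Lipschitz for $c\ge0$.

**Lemma A.1.** *Step 1 makes at most $T-1$ updates. At its end, $\|r\|^2\le\mathcal L_k(h_k)$, and there is $c_k\ge0$ such that for all $h\in\mathcal H$,*

$$\Big|\sqrt{\mathcal L_k(h)}-\sqrt{\mathbf E_{p_k}[a_h]+c_k}\Big|\le g:=\sqrt{\mathcal L_k(h_k)/T}.$$

*Proof.* Initially $\|r\|^2=Tg^2$. Adding $\lambda u_h$ to $f_k$ lowers $\|r\|^2$ by $\langle r,u_h\rangle^2/\|u_h\|^2>g^2$. Projection onto $\mathcal C$ cannot raise it, since $\varphi(y)\in\mathcal C$. So $T$ updates would make $\|r\|^2$ negative.

At the end, put $g'=\min\{g,\|r\|\}$ and $c_k=\|r\|^2-g'^2$. Fix $h$ and let $v=\|u_h\|$, so that $v^2=\mathbf E_{p_k}[a_h]$. The stopping rule and Cauchy–Schwarz give $|\langle r,u_h\rangle|\le g'v$. Therefore

$$\mathcal L_k(h)=\|u_h-r\|^2=v^2-2\langle r,u_h\rangle+g'^2+c_k\in\big[(v-g')^2+c_k,\ (v+g')^2+c_k\big].$$

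Take square roots and use the Lipschitz property. ∎

For a random variable $a\in[0,1]$ with mean $\beta$, convexity gives

$$\ln\mathbf E e^{\lambda a}\le\beta(e^\lambda-1).\tag{3}$$

Since $\lambda\ge1-e^{-\lambda}$, we also have, for $\alpha,\beta\ge0$,

$$\sup_\lambda\{\lambda\alpha-\beta(e^\lambda-1)\}\ge\sup_\lambda\{\alpha+\beta-\alpha e^{-\lambda}-\beta e^\lambda\}=(\sqrt\alpha-\sqrt\beta)^2.\tag{4}$$

This remains true when $\lambda$ is restricted to have the sign of $\alpha-\beta$.

**Lemma A.2.** *Step 2 makes at most $T-1$ updates, and none if $\Delta_k=0$. At its end, for all $h\in\mathcal H$,*

$$\Big|\sqrt{\mathbf E_{p_k}[a_h]}-\sqrt{\mathbf E_{p_g}[\Psi_ka_h]}\Big|\le\sqrt{\Delta_k/T}.$$

*Proof.* Since $f_k$ takes values in $\mathcal C$, we have $a_h\in[0,1]$. The potential $\mathrm{KL}(p_k\|\Psi_kp_g)$ is nonnegative and starts at $\Delta_k$. An update lowers it by

$$\lambda\mathbf E_{p_k}[a_h]-\ln\mathbf E_{p_g}[\Psi_ke^{\lambda a_h}],$$

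which exceeds $\Delta_k/T$ by (3). This bounds the number of updates. When the loop stops, (4) gives the stated inequality. ∎

*Proof of Theorem 3.2.* Put $F_k(h)=\mathbf E_{p_g}[\Psi_k\|\varphi\circ h-f_k\|^2]+c_k$ and $F=\sum_k\pi_kF_k$. The two lemmas and the Lipschitz property give

$$\big|\sqrt{\mathcal L_k(h)}-\sqrt{F_k(h)}\big|\le\frac{\sqrt{\mathcal L_k(h_k)}+\sqrt{\Delta_k}}{\sqrt T}.$$

By the triangle inequality for the norm $(\sum_k\pi_kt_k^2)^{1/2}$,

$$\big|\sqrt{\mathcal L(h)}-\sqrt{F(h)}\big|\le\theta:=\frac{\sqrt{\bar L}+\sqrt\Delta}{\sqrt T}\qquad\text{for all }h\in\mathcal H.$$

Points with $\Psi=0$ contribute to neither $F$ nor (1). At every other point,

$$\sum_k\pi_k\Psi_k\|\varphi\circ h-f_k\|^2=\Psi\|\varphi\circ h-f\|^2+\sum_k\pi_k\Psi_k\|f_k-f\|^2 .$$

Thus $F$ differs from (1) by a constant, and $\hat h$ minimizes $F$. For any $h\in\mathcal H$,

$$\sqrt{\mathcal L(\hat h)}\le\sqrt{F(\hat h)}+\theta\le\sqrt{F(h)}+\theta\le\sqrt{\mathcal L(h)}+2\theta,$$

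which proves (2).

If $\Delta=0$, then $\Psi_k=p_k/p_g$, so $w_k=w_k^*$. With a common labeling function, the convexity argument of Jang et al. (2025, Lemma B.1) and Lemma A.1 give

$$\mathbf E_p\|f-\varphi(y)\|^2\le\mathbf E_p\sum_kw_k^*\|f_k-\varphi(y)\|^2=\sum_k\pi_k\mathbf E_{p_k}\|f_k-\varphi(y)\|^2\le\bar L.\qquad∎$$

*Proof of Lemma 3.3.* In part 1, $q_k=p_g$, so $\Delta=\sum_k\pi_k\mathrm{KL}(p_k\|p)+\mathrm{KL}(p\|p_g)$. Since $p_k\le p/\pi_k$, the sum is at most $\sum_k\pi_k\ln(1/\pi_k)\le\ln K$.

In part 2, let $a=p_k/p_g$, let $b$ be the odds of $D_k$, and put $\mu=\mathbf E_{p_g}b$. The GAN loss is $\mathbf E_{p_g}[a\ln(1+1/b)+\ln(1+b)]$. Differentiating in $b$ shows that its excess is

$$\mathbf E_{p_g}\int_a^b\frac{t-a}{t(1+t)}\,dt\ \ge\ \frac1{1+M}\mathbf E_{p_g}\int_a^b\frac{t-a}{t}\,dt=\frac{\mathbf E_{p_g}[a\ln(a/b)-a+b]}{1+M}.$$

The last numerator equals $\Delta_k-\ln\mu-1+\mu\ge\Delta_k$. ∎

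## B. Proof of Theorem 3.4

*Overhead.* Two Gaussians with identity covariance and means $u,v$ have divergence $\|u-v\|^2/2$. The chain rule and convexity of the divergence therefore give

$$\mathrm{KL}(\tilde P_k\|Q_k)\le\Delta_k+\tfrac12\mathcal L_k(h_k).$$

By Theorem 2.2 and $2/\ln2<3$, the expected length of client $k$'s message, given $m_k$, is at most $3m_k(\Delta_k+\mathcal L_k(h_k))+5$. Sum over $k$ and use $\mathbf Em_k=m\pi_k$.

*Loss.* Up to order, the pooled pairs are $m$ independent draws from $\sum_k\pi_k\tilde P_k$. Let $h^*$ minimize $\mathcal L$, and fix $h$ with $\mathcal L(h)>L^*$. Represent one draw as $(x,z)$ with $z=\varphi(y)+Z$, and put

$$a=l(h(x),y),\qquad b=l(h^*(x),y),\qquad v=\varphi(h(x))-\varphi(h^*(x)).$$

Then $\|v\|^2\le2(a+b)$, and

$$W:=\|\varphi(h(x))-z\|^2-\|\varphi(h^*(x))-z\|^2=a-b-2\langle v,Z\rangle .$$

For $0<t\le1/18$, integrating out $Z$ gives

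$$\mathbf E[e^{-tW}\mid x,y]\le e^U,\qquad U=-t(a-b)+4t^2(a+b).$$

Here $|U|\le\frac32t(a+b)\le1$. Hence $e^U\le1+U+U^2$, and $U^2\le\frac92t^2(a+b)$ because $a+b\le2$. It follows that

$$\mathbf Ee^{-tW}\le\exp\big(-t(\mathcal L(h)-L^*)+9t^2(\mathcal L(h)+L^*)\big).$$

Choose $t=\dfrac{\mathcal L(h)-L^*}{18(\mathcal L(h)+L^*)}$. The exponent becomes

$$-\frac{(\mathcal L(h)-L^*)^2}{36(\mathcal L(h)+L^*)}\le-\frac{(\sqrt{\mathcal L(h)}-\sqrt{L^*})^2}{36}.$$

The server can output $h$ only if $\sum_iW_i\le0$. By Markov's inequality, this has probability at most $\exp(-m(\sqrt{\mathcal L(h)}-\sqrt{L^*})^2/36)$. That is at most $\delta/|\mathcal H|$ for each $h$ violating the claimed bound. A union bound finishes the proof. ∎

## C. Proof of Theorem 3.5

### C.1. Upper Bound

Put $\Gamma=L_0+\Delta_0\ge\bar L+\Delta$. If $\Gamma=0$, use Theorem 3.2 with $T=1$, which has no overhead. If $\Gamma>T/60$, then $R\ge1/60$ and any output suffices.

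Otherwise take $m=\lfloor Td/(60\Gamma)\rfloor\ge Td/(120\Gamma)$ in Theorem 3.4. The expected overhead is at most $Td/20+5K\le Td/10$. Abort if it is about to exceed $Td$, which has probability at most $1/10$. With $\delta=1/10$ we have $\ln(|\mathcal H|/\delta)\le3d$. So with probability at least $4/5$,

$$\sqrt{\mathcal L(\hat h)}\le\sqrt{L^*}+6\sqrt{360\rho}.$$

Squaring proves (a). ∎

### C.2. Lower Bound

Disjointness was used for distributed agnostic learning by Kane et al. (2019). Our reduction must also make the free local minimizers and discriminators uninformative.

*The class.* Let $b=\lfloor d/4\rfloor$. Let $s$ be the least odd integer with $c_0sb>Td+2$. Then $s\le C_1T$ for a universal constant $C_1$. Put $I=[s]\times2^{[b]}$ and

$$\mathcal X=\{1,2\}\times\big(\{\pm1\}^I\cup\{u,o\}\big).$$

Thus $\mathcal X$ has two sides, each consisting of a cube and two special points. For $i\in[s]$ and $S,S'\subseteq[b]$ with $S\cap S'\ne\emptyset$, define, for $z$ in the cube,

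$$h_{i,S,S'}(1,z)=z_{i,S},\qquad h_{i,S,S'}(2,z)=z_{i,S'},\qquad h_{i,S,S'}(\cdot,u)=-1,\qquad h_{i,S,S'}(\cdot,o)=+1.$$

Let $g_j$ equal $+1$ on side $j$ and $-1$ on the other side. The class $\mathcal H$ consists of $g_1$, $g_2$ and the models $h_{i,S,S'}$. For $d\ge d_0$, its size is at most $s4^b+2\le C_12^{5d/8}+2\le2^d$.

Alice holds $A_1,\dots,A_s\subseteq[b]$ and Bob holds $B_1,\dots,B_s\subseteq[b]$. Deciding whether $A_i\cap B_i\neq\emptyset$ for some $i$ is disjointness on $sb$ elements. Call $h_{i,S,S'}$ a *witness* if $S=A_i$ and $S'=B_i$. The class contains a witness exactly when the inputs intersect. Write

$$\chi=\mathbf 1[S=A_i]+\mathbf 1[S'=B_i].$$

Half of the clients share a distribution on side 1, built from $A$. The others share a distribution on side 2, built from $B$ in the same way. We give two constructions and describe side 1.

*Construction 1: hidden labels.* Assume $L_0>0$. Give mass $L_0$ to the uniform distribution on the cube, mass $L_0/2$ to $u$, and the rest to $o$. Label the special points $+1$, and label the cube by $y=\operatorname{sign}\sum_iz_{i,A_i}$.

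Take $p_g=p$ and $\Phi_k=2\cdot\mathbf 1[\text{side of client }k]$. These do not depend on the inputs, and $\Delta=0$.

Let $\Sigma$ be a sum of $s$ independent uniform signs. By symmetry, each coordinate $z_{i,A_i}$ has correlation $\gamma=\mathbf E|\Sigma|/s$ with $y$ on the cube. All other coordinates have correlation 0. Hölder's inequality gives

$$\mathbf E|\Sigma|\ge\frac{(\mathbf E\Sigma^2)^{3/2}}{(\mathbf E\Sigma^4)^{1/2}}\ge\sqrt{s/3},\qquad\text{so}\quad\gamma\ge\frac1{\sqrt{3s}}.$$

On side 1, the loss of $h_{i,S,S'}$ is $L_0-\frac{L_0\gamma}2\mathbf 1[S=A_i]\ge L_0/2$. The losses of $g_1$ and $g_2$ there are $L_0/2$ and $1-L_0/2$. Hence $g_j$ is a local minimizer on side $j$ for every input. Globally,

$$\mathcal L(g_j)=\tfrac12,\qquad\mathcal L(h_{i,S,S'})=L_0-\tfrac{L_0\gamma}4\chi .$$

If the inputs intersect, then $L^*\le L_0$, and every non-witness has excess loss at least

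$$G_1=\frac{L_0}{4\sqrt{3s}}.$$

*Construction 2: hidden marginals.* Assume $\Delta_0>0$, and label every point $+1$. Put

$$\sigma=\min\{1,\Delta_0/s\},\qquad\lambda=\max\{L_0,\sigma\},\qquad\gamma=\sqrt{\sigma/\lambda}.$$

Give mass $\lambda$ to the cube and the rest to $o$. On the cube the coordinates are independent. Each $z_{i,A_i}$ has mean $\gamma$, and the others have mean 0.

Let $q_k$ be the same distribution with all means 0, and let $p_g$ be the average of the $q_k$. Again $\Phi_k=2\cdot\mathbf 1[\text{side of client }k]$, which does not depend on the inputs. A sign with mean $\gamma$ has divergence at most $\gamma^2$ from a uniform sign, so $\Delta\le\lambda s\gamma^2\le\Delta_0$.

The model $g_j$ has zero loss on side $j$, so it is a local minimizer there. Globally,

$$\mathcal L(g_j)=\tfrac12,\qquad\mathcal L(h_{i,S,S'})=\tfrac\lambda2-\tfrac{\lambda\gamma}4\chi .$$

If the inputs intersect, then $L^*=\lambda(1-\gamma)/2$. This is at most $L_0$, because either $\lambda=L_0$ or $\gamma=1$. Every non-witness then has excess loss at least

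$$G_2=\frac{\lambda\gamma}4=\frac14\max\{\sqrt{L_0\sigma},\sigma\}.$$

*The reduction.* Consider construction $j$, with local models $g_1$ and $g_2$. Suppose a protocol with overhead at most $Td$ has excess loss below $G_j$ with probability at least $2/3$ on every admissible instance.

Alice and Bob each simulate their own clients. Both can simulate the server, since its free information does not depend on the inputs. They reject if the protocol tries to exceed $Td$ bits. Otherwise they exchange two more bits to check whether the output is a witness, and accept if it is.

They never accept disjoint inputs, and they accept intersecting inputs with probability at least $2/3$. They use at most $Td+2<c_0sb$ bits, contradicting Theorem 2.3.

Finally, put $\sigma'=\min\{1,\Delta_0/T\}$. Since $\rho\le L_0/T+\sigma'$ and $s\le C_1T$,

$$R\le\frac{2L_0}{\sqrt T}+\sqrt{L_0\sigma'}+\sigma'=O(\max\{G_1,G_2\}).$$

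Use the construction with the larger gap. If $L_0=\Delta_0=0$, there is nothing to prove. ∎

## D. Generalization Bound with Empirical Loss Minimizers

Now client $k$ has only $n_k$ i.i.d. examples from $P_k$, with empirical loss $\hat{\mathcal L}_k$. Let $n=\sum_kn_k$ and $\pi_k=n_k/n$. The model $h_k$ minimizes $\hat{\mathcal L}_k$, and $D_k$ may depend on the data. Fix $\delta\in(0,1)$ and put

$$\xi_k^2=\frac{\ln(2K|\mathcal H|/\delta)}{n_k}\qquad\text{or}\qquad\xi_k^2=\frac{4\ln(8K\tau_{\mathcal H}(2n)/\delta)}{n_k}.$$

The first choice is for finite classes. The second is for the binary 0–1 loss and a class with growth function $\tau_{\mathcal H}$. Let $\xi^2=\sum_k\pi_k\xi_k^2$. For finite classes, $\xi^2=K\ln(2K|\mathcal H|/\delta)/n$.

**Theorem D.1.** *Let $l$ be Euclidean and put $\Gamma=2L^*+\Delta+9\xi^2$. Each client can compute a surrogate distribution $P_k'$ from its data, $h_k$ and $q_k$ so that, with probability at least $1-\delta$ over the data, both of the following hold.*

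1. *Algorithm 1, run on the surrogates, gives $\sqrt{\mathcal L(\hat h)}\le\sqrt{L^*}+3\sqrt{\Gamma/T}+4\xi$.*
2. *For finite $\mathcal H$, Algorithm 2, run on the surrogates, has expected overhead at most $3m\Gamma+5K$. With probability at least $1-\delta$ over its own randomness, $\sqrt{\mathcal L(\hat h)}\le\sqrt{L^*}+6\sqrt{\ln(|\mathcal H|/\delta)/m}+4\xi$.*

For equal sample sizes and VC dimension $d$, the statistical term in Theorem C.1 of Jang et al. (2025) is $\tilde O\big(\frac K\delta\sqrt{Kd/n}\big)$. It applies to the ensemble with exact weights. The statistical term here is $\tilde O\big(\sqrt{L^*Kd/n}+Kd/n\big)$, and it applies to the distilled model with learned weights.

*Proof.* We claim that with probability at least $1-\delta$,

$$\Big|\sqrt{\mathcal L_k(h)}-\sqrt{\hat{\mathcal L}_k(h)}\Big|\le\xi_k\qquad\text{for all }k\text{ and }h.\tag{5}$$

For finite classes, Chernoff's method with (3) and (4) bounds each failure probability by $2e^{-n_k\xi_k^2}$, and a union bound gives (5).

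For binary classes we use the relative deviation bound (Boucheron et al., 2005, Theorem 5.1). It states that each of the ratios $(\mathcal L_k-\hat{\mathcal L}_k)/\sqrt{\mathcal L_k}$ and $(\hat{\mathcal L}_k-\mathcal L_k)/\sqrt{\hat{\mathcal L}_k}$ is at most $2\sqrt{\ln(4\tau_{\mathcal H}(2n_k)/\delta')/n_k}$, uniformly on $\mathcal H$, with probability at least $1-\delta'$. Take $\delta'=\delta/(2K)$ and use $|\sqrt\alpha-\sqrt\beta|\le|\alpha-\beta|/\sqrt{\max\{\alpha,\beta\}}$.

Client $k$ considers all distributions $P'$ whose losses satisfy (5) in place of $\mathcal L_k$. Among them it chooses $P_k'$ to minimize, within an additive $\xi_k^2$,

$$\mathbf E_{P'}[l(h_k(x),y)]+\mathrm{KL}(p'\|q_k),$$

where $p'$ is the input marginal of $P'$. On the event (5), $P_k$ itself is a candidate. Marking surrogate quantities with primes, we get

$$\bar L'+\Delta'\le\bar L+\Delta+\xi^2,\qquad\big|\sqrt{\mathcal L'(h)}-\sqrt{\mathcal L(h)}\big|\le2\xi\quad\text{for all }h.$$

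Since $h_k$ is an empirical minimizer, (5) also gives $\sqrt{\mathcal L_k(h_k)}\le\sqrt{\mathcal L_k(h)}+2\xi_k$ for every $h$. Hence $\sqrt{\bar L}\le\sqrt{L^*}+2\xi$, and so $\bar L'+\Delta'\le\Gamma$.

Apply Theorems 3.2 and 3.4 to the surrogates, noting that $2(\sqrt{\bar L'}+\sqrt{\Delta'})\le3\sqrt\Gamma$. Passing from $\mathcal L'$ to $\mathcal L$ costs $2\xi$ at $\hat h$ and $2\xi$ at the comparator. ∎

The factor $K$ in $\xi^2$ cannot be removed without exponential communication. We show this with a variant of the hide-and-seek problem of Shamir (2014); see also Braverman et al. (2016).

**Theorem D.2.** *Let $d\ge64$ be an integer, $K\le2^{d/8}$, $n_k=n/K$ and $L_0\in[0,1]$. Put $\sigma=\min\{1,Kd/(12n)\}$. For the binary 0–1 loss, there are a generator and a class of size $2^d$ with the following property. If the clients send at most $2^{d/8}$ bits in total, local models included, then on some instance with $p_k=p_g$ and $L^*\le L_0$,*

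$$\mathcal L(\hat h)-L^*\ge\tfrac12\max\{\sqrt{L_0\sigma},\sigma\}\quad\text{with probability at least }3/4.$$

*Proof.* Put $N=2^d$, $\lambda=\max\{L_0,\sigma\}$ and $\gamma=\sqrt{\sigma/\lambda}$. On $\{\pm1\}^N\cup\{o\}$, let model $j$ output $x_j$ on the cube and $+1$ at $o$.

Under the null distribution $P^0$, an example equals $(o,+1)$ with probability $1-\lambda$. Otherwise it is uniform on $\{\pm1\}^N\times\{\pm1\}$. Let $P^j$ have density $1+\gamma yx_j$ relative to $P^0$ on the cube, and density 1 at $o$. In instance $j$, all clients have distribution $P^j$. These distributions share an input marginal, which we take as $p_g$.

In instance $j$, model $j$ has loss $\lambda(1-\gamma)/2\le L_0$, and every other model has excess loss $\lambda\gamma/2=\frac12\max\{\sqrt{L_0\sigma},\sigma\}$. It therefore suffices to show that a uniformly random $j$ is identified with probability at most $1/4$. By averaging, we may fix all randomness of the protocol.

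Let $\Pi$ be the transcript. Let $W$ record all labels and which inputs equal $o$. Let $X_{kj}$ list the $j$th coordinates of client $k$'s cube inputs. The likelihood ratio $\Lambda_{kj}$ of client $k$'s data under $P^j$ against $P^0$ is a function of $(W,X_{kj})$. All expectations below are under the null. We have

$$\mathbf E[\Lambda_{kj}\mid W]=1,\qquad\mathbf E\Lambda_{kj}^2=(1+\sigma)^{n/K}\le e^{d/12}\le N^{1/8}.$$

Each value of $(\Pi,W)$ corresponds to a product set of client datasets. Hence the datasets are independent given $(\Pi,W)$, and the likelihood ratio of $(\Pi,W)$ is $\prod_kR_{kj}$, where $R_{kj}=\mathbf E[\Lambda_{kj}\mid\Pi,W]$. The total variation distance between the laws of $(\Pi,W)$ under instance $j$ and under the null is thus

$$\mathrm{TV}_j=\mathbf E\Big(1-\prod_kR_{kj}\Big)_+\le\sum_k\mathbf E(1-R_{kj})_+ .$$

Let $v_{kj}$ be the total variation distance between the laws of $X_{kj}$ given $(\Pi,W)$ and given $W$. For $M>0$ and $\Lambda\ge0$, we have $\Lambda\ge\min\{\Lambda,M\}\ge\Lambda-\Lambda^2/M$. Therefore

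$$R_{kj}\ge1-\frac{\mathbf E[\Lambda_{kj}^2\mid W]}M-Mv_{kj}.$$

Pinsker's inequality gives $\mathbf Ev_{kj}\le\sqrt{I(X_{kj};\Pi\mid W)}$. The $X_{kj}$ are independent given $W$, so

$$\sum_{k,j}I(X_{kj};\Pi\mid W)\le H(\Pi)\le N^{1/8}.$$

By Cauchy–Schwarz, with $M=N^{5/16}$,

$$\frac1N\sum_j\mathrm{TV}_j\le\frac{KN^{1/8}}M+M\sqrt{\frac{KN^{1/8}}N}\le2N^{-1/16}\le\frac18 .$$

The average probability of identifying $j$ is at most $1/N+1/8\le1/4$. ∎

## E. General Bounded Losses

Let the label set be finite, and let $l$ be any loss with values in $[0,1]$, convex or not. Suppose the server knows a conditional label distribution $\sigma_k(\cdot\mid x)$ for each client. Let $Q_k$ now draw $x\sim q_k$ and $y\sim\sigma_k(\cdot\mid x)$. By the chain rule,

$$\Gamma:=\sum_k\pi_k\mathrm{KL}(P_k\|Q_k)\le\Delta+\sum_k\pi_k\mathbf E_{P_k}[-\ln\sigma_k(y\mid x)].$$

**Theorem E.1.** *Suppose $\Gamma<\infty$. With at most $T-1$ further models and coefficients per client, the server can form a distillation loss whose minimizers satisfy $\sqrt{\mathcal L(\hat h)}\le\sqrt{L^*}+2\sqrt{\Gamma/T}$. For finite $\mathcal H$, Theorem 3.4 holds with $\Gamma$ in place of $\bar L+\Delta$.*

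*Proof.* Run step 2 of Algorithm 1 on labeled examples, with $P_k$, $Q_k$ and $a_h=l(h(x),y)$ in place of $p_k$, $q_k$ and the earlier $a_h$. The proof of Lemma A.2 yields a distribution $Q_k'$ with

$$\Big|\sqrt{\mathcal L_k(h)}-\sqrt{\mathbf E_{Q_k'}[a_h]}\Big|\le\sqrt{\mathrm{KL}(P_k\|Q_k)/T}\qquad\text{for all }h.$$

The server minimizes $\sum_k\pi_k\mathbf E_{Q_k'}[a_h]$, and the bound follows as in Theorem 3.2.

For the second claim, run Algorithm 2 without noise, using proposal $Q_k$ and target $P_k$, and minimize the empirical $l$-loss. In Appendix B we then have $W=a-b$. The inequality $e^{-tW}\le e^U$ still holds, and the rest is unchanged. ∎

A uniform $\sigma_k$ gives $\Gamma\le\Delta+\ln(\text{number of classes})$. For cross-entropy bounded by $\Lambda$, take $\sigma_k=h_k$ and apply the theorem to $l/\Lambda$. In the original units,

$$\sqrt{\mathcal L(\hat h)}\le\sqrt{L^*}+2\sqrt{\Lambda(\bar L+\Delta)/T}.$$

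## F. Limitation

Our results concern communication and sample size. We report no experiments and do not bound running time. Algorithm 1 searches over $\mathcal H$ and uses exact expectations under the generator. Algorithm 2 may examine exponentially many batches, and choosing $m$ for a given budget requires a bound on $\bar L+\Delta$. Theorem 3.2 counts models and real coefficients, so the claim of optimality in bits is made only for Algorithm 2.

The condition $\Delta<\infty$ requires the generator to cover the client inputs, as FedGO's weights also do. The lower bounds are worst-case over model classes and apply to outputs in $\mathcal H$. We make no differential privacy claim.
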